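# Manifold Alignment Aware Ants on Directed Graphs: A Sharp Threshold for the Pheromone Equilibrium

Claude

*Autonomous unpublished manuscript*

Ant colony methods find faint manifolds in point clouds by letting random walkers mark the points they visit with pheromone. For manifold alignment aware ants (M3A), convergence of the pheromone has been proved only for a surrogate, in which all points are neighbors, a jump's weight depends only on its destination, and the pheromone exponent $\gamma$ is removed. We analyze the actual transition rule on directed graphs with arbitrary weights. For $\gamma\le 1/2$, exactly one positive pheromone distribution is stationary for the chain it generates, and it attracts nearby orbits at a geometric rate that does not depend on the data. The threshold and the rate are both sharp. Convergence is global if $\gamma$ is raised gradually from zero, or if the weights are reversible and $\gamma<1/2$. A variant with finitely many one-step ants converges almost surely. Some such provision is necessary: for every exponent and evaporation rate in $(0,1)$, we construct a graph on which the unmodified long-walk recursion, started from uniform pheromone, oscillates forever.

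## 1 Introduction

Filaments, streams, and other low-dimensional structures are often hidden in a much larger cloud of background points. Mohammadi, Tino, and Bunte (2022), hereafter MTB, proposed M3A to extract them. An ant at point $i$ jumps to point $j$ with probability proportional to $w_{ij}^{1-\gamma}f_j^{\gamma}$. Here $w_{ij}$ measures how close $j$ is to the tangent space estimated at $i$, and $f_j$ is the pheromone on $j$. The output is the pheromone after many rounds, so it matters whether the pheromone settles and whether its limit depends on the initialization.

The main theoretical result of MTB (their theorems 5 to 7) concerns convergence of the pheromone to the stationary distribution of the walk. It assumes a complete neighborhood graph and weights $w_{ij}=w_j$, and it drops both powers from the transition rule. Successive positions of an ant are then independent. In applications the graph is sparse, and the weights are asymmetric because every point has its own tangent space. The related locally aligned ant technique (Taghribi et al., 2022; Vilardi, Peletier, Contreras, & Bunte, 2026) has been developed empirically, and we know of no convergence theorem for M3A beyond the surrogate.

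The closest mathematical work is by Akian, Gaubert, and Ninove (2007), who study a web ranking that feeds back into the surfer's transition probabilities. Using the matrix tree theorem, they prove uniqueness and global convergence on strongly connected graphs with $N$ nodes when the strength of the feedback is at most $1/N$. For a power function, their argument requires $\gamma$ to be at most $1/N$. Skardal and Adhikari (2018) treat an exponential feedback that is small in a graph-dependent sense, and Butkovsky (2014) gives general contraction criteria for nonlinear Markov chains.

A second line of work concerns vertex-reinforced random walks with symmetric weights, where an explicit potential is available (Pemantle, 1992; Benaïm, 1997; Benaïm, Raimond, & Schapira, 2013). The exponent $1/2$ is familiar in that setting (see, e.g., Chen & Kozma, 2014). Unique limits under weak reinforcement are also known for urns on undirected networks (Benaïm, Benjamini, Chen, & Lima, 2015; Couzinié & Hirsch, 2021; Qin, 2026). In those models, the place of each competition does not depend on the contents of the urns.

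In this article we remove all three simplifications of MTB, without assuming symmetry and without letting $\gamma$ shrink with $N$. The range $\gamma\le1/2$ includes the value $0.1$ used in their experiments. Our results are as follows:

1. For $\gamma\le1/2$, there is a unique equilibrium on every strongly connected graph, and on every graph if path lengths are geometric. It attracts nearby orbits with asymptotic factor at most $1-\rho(1-2\gamma)$, where $\rho$ is the evaporation rate (theorems 1 and 2). Neither bound can be improved.
2. The pheromone converges to this equilibrium from any positive initial state if $\gamma$ is switched on slowly (theorem 3). For reversible weights and $\gamma<1/2$, no such warm-up is needed (theorem 4).
3. We obtain convergence for walks of fixed length that are either short or sufficiently long (theorem 5), and almost sure convergence for finite colonies with decreasing evaporation (theorem 6).
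4. The unconditional extension of the theorem of MTB to all graphs is false, however small $\gamma>0$ is (theorem 7).

The main new ingredients are a Lyapunov inequality and an eigenvalue bound that hold without reversibility, and the construction of a rotating pheromone wave.

Section 2 collects standard facts, and section 3 defines the recursions. Section 4 contains the convergence analysis. Section 5 gives the examples that show its limits, and section 6 concludes.

## 2 Background and Notation

The data points are labeled $1,\dots,N$, with $N\ge2$. Let $\Delta$ be the set of strictly positive probability row vectors, and let $\mu\in\Delta$ be uniform. Functions on the points are column vectors, and $\mathbf 1$ is the constant function one. Products, quotients, and powers of vectors are taken entrywise.

An irreducible stochastic matrix $P$ has a unique stationary distribution, which is positive and depends smoothly on $P$. The only solutions of $Ph=h$ are the constants.

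We use two facts about the spectral radius (see Horn & Johnson, 2013). The second follows from Cauchy's integral formula for $R^k$.

- **(S1)** If $R$ has spectral radius less than $\lambda$, then $\|R\|<\lambda$ in some induced norm.
- **(S2)** On a compact set of matrices, each of spectral radius less than one, $\|R^k\|\le C\lambda^k$ holds with common constants $C$ and $\lambda<1$.

We write $\mathrm{KL}(p\|q)=\sum_jp_j\log(p_j/q_j)$. This divergence is jointly convex and does not increase on passing to marginals (Cover & Thomas, 2006).

## 3 The Pheromone Recursion

Let $W=[w_{ij}]$ be any nonnegative matrix with no zero row, and let $0\le\gamma<1$. Given pheromone $f\in\Delta$, the transition rule of M3A is

$$P_f(i,j)=\frac{w_{ij}^{1-\gamma}f_j^{\gamma}}{\sum_kw_{ik}^{1-\gamma}f_k^{\gamma}}.\tag{3.1}$$

In round $t$, each of $M$ ants independently takes $n$ steps. Let $d^{(t)}$ be the empirical distribution of all their visits, starting points included. As in the analysis of MTB, the deposit constant equals the evaporation rate $\rho\in(0,1]$, so

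$$f^{(t+1)}=(1-\rho)f^{(t)}+\rho\, d^{(t)}.\tag{3.2}$$

The deposit becomes a deterministic function of $f=f^{(t)}$ in three regimes. The first two are those of MTB.

- *Unbounded path length.* If $W$ is irreducible and $n\to\infty$, the deposit is the stationary distribution of $P_f$.
- *Fixed path length.* If the ants start from $\mu$ and $M\to\infty$, the deposit is $\Phi_n(f)=\frac1{n+1}\sum_{q=0}^n\mu P_f^q$.
- *Geometric path length.* If these ants instead stop before each step with probability $\alpha\in(0,1)$, the deposit is $\alpha\sum_{q\ge0}(1-\alpha)^q\mu P_f^q$.

In the first and third regimes, the deposit is the stationary distribution $\pi(f)$ of

$$Q_f=\alpha\mathbf 1\mu+(1-\alpha)P_f,$$

where $\alpha=0$ stands for unbounded paths. Whenever we use $Q_f$ or $\pi$, we assume that either $0<\alpha<1$, or $\alpha=0$ and $W$ is irreducible. The recursion becomes

$$f^{(t+1)}=F(f^{(t)}),\qquad F(f)=(1-\rho)f+\rho\,\pi(f).\tag{3.3}$$

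**Definition 1.** *An equilibrium is a vector $f^*\in\Delta$ with $\pi(f^*)=f^*$.*

Call $(i,j)$ an edge if $Q_f(i,j)>0$. The edges do not depend on $f$ or $\gamma$, and they form a strongly connected graph. Since $f_k\le1$ for all $k$, there is $\beta>0$, independent of $f$ and $\gamma$, such that

$$Q_f(i,j)\ge\beta f_j^\gamma\quad\text{on every edge.}\tag{3.4}$$

Finally, equation 3.1 gives a simple rule for changing the pheromone. If $P=P_g$ and $x=(f/g)^\gamma$, then

$$P_f(i,j)=\frac{P(i,j)\,x_j}{(Px)_i}.\tag{3.5}$$

## 4 Theoretical Analysis

We first identify the only possible positive limit and linearize the recursion around it. We then prove convergence in the deterministic regimes and for finite colonies.

### 4.1 The Equilibrium Pheromone Distribution

**Lemma 1.** *An equilibrium exists for every $\gamma\in[0,1)$. All equilibria with $\gamma\in[0,1/2]$ lie in one compact subset of $\Delta$.*

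**Proof.** For $0<\delta\le1/2$, the map $f\mapsto\delta\mu+(1-\delta)fQ_f$ preserves the compact convex set $\{f\in\Delta:f\ge\delta\mu\}$. By Brouwer's theorem, it has a fixed point $f$. Equation 3.4 gives $f_j\ge\beta f_if_j^\gamma/2$ on each edge, that is,

$$f_j\ge(\beta f_i/2)^{1/(1-\gamma)}.$$

Some coordinate is at least $1/N$. Following paths of fewer than $N$ edges from it bounds all coordinates from below, uniformly in $\delta$. Any limit point as $\delta\to0$ is therefore an equilibrium. Every equilibrium satisfies the same inequality on edges, which gives the second claim. □

Fix an equilibrium $f^*$. Write $P=P_{f^*}$ and $\langle\phi\rangle=\sum_if_i^*\phi_i$. Stationarity says that

$$\langle\phi\rangle=\alpha\,\mu\phi+(1-\alpha)\langle P\phi\rangle\tag{4.1}$$

for every function $\phi$. Define

$$V(f)=\sum_j(f_j^*)^\gamma f_j^{1-\gamma},\qquad G(f)=\sum_j\Big(\frac{f_j^*}{f_j}\Big)^{\gamma}(fQ_f-f)_j.$$

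By Hölder's inequality, $V(f)\le1$, with equality only at $f^*$. The derivative of $V$ in the direction $fQ_f-f$ is $(1-\gamma)G(f)$. The next lemma shows that it is positive away from $f^*$.

**Lemma 2.** *If $0<\gamma\le1/2$, then $G(f)>0$ for all $f\in\Delta$ with $f\ne f^*$.*

**Proof.** Put $r=f/f^*$ and $x=r^\gamma$, so that $V=\langle r^{1-\gamma}\rangle$. Equation 3.5 gives $P_f(1/x)=1/Px$. Hence

$$G(f)=\alpha\,\mu(r^{-\gamma})+(1-\alpha)\Big\langle\frac r{Px}\Big\rangle-V.$$

Let $p=(1-\gamma)/\gamma$, which is at least one because $\gamma\le1/2$. The weighted arithmetic–geometric mean (AM–GM) inequality, followed by Jensen's inequality, gives

$$r^{1-\gamma}\le(1-\gamma)\frac r{Px}+\gamma(Px)^p\le(1-\gamma)\frac r{Px}+\gamma P(r^{1-\gamma}).\tag{4.2}$$

Average this, multiply by $1-\alpha$, and apply equation 4.1 to $r^{1-\gamma}$. The result is

$$(1-\gamma)G(f)\ge\alpha\Big[\mu\big((1-\gamma)r^{-\gamma}+\gamma r^{1-\gamma}\big)-V\Big]\ge\alpha(1-V),$$

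where the last step is AM–GM again. This settles the case $\alpha>0$.

If $\alpha=0$, it shows that $G(f)\ge0$, and $G(f)=0$ forces equality in equation 4.2 at every point. Then $r/Px=(Px)^p$, which means $x=Px$. By irreducibility $x$ is constant, so $f=f^*$. □

**Theorem 1.** *For $0\le\gamma\le1/2$, there is exactly one equilibrium.*

**Proof.** Existence is lemma 1. For $\gamma=0$, the map $\pi$ is constant. For $\gamma>0$, every equilibrium $f$ has $G(f)=0$, so $f=f^*$ by lemma 2. □

The equilibrium preserves ratios of weights, and not only their order.

**Corollary 1.** *Let $\alpha=0$ and $C>0$. If $w_{ij}\ge Cw_{ik}$ for all $i$, then $f_j^*\ge Cf_k^*$. In particular, if $w_{ij}=w_j>0$ for all $i,j$, then $f_j^*=w_j/\sum_kw_k$.*

**Proof.** The balance equation reads $(f_j^*)^{1-\gamma}=\sum_ib_iw_{ij}^{1-\gamma}$, with numbers $b_i>0$ that do not depend on $j$. □

For the linear manifold of MTB, the equilibrium pheromone is thus an affine decreasing function of the distance to the estimated subspace. Their surrogate behaves differently. Its fixed points satisfy $f_j(w_j-\sum_kw_kf_k)=0$, so each is supported on points of a single weight.

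### 4.2 Spectral Analysis

The eigenvalues of the linearized recursion can be located without any knowledge of the graph.

**Theorem 2.** *Let $0<\gamma<1$. At any equilibrium, every eigenvalue $\lambda$ of the derivative of $\pi:\Delta\to\Delta$ satisfies $\lambda=0$ or*

$$|\lambda-\gamma|<\gamma.$$

*Consequently, the derivative of $F$ has spectral radius less than $\theta=1-\rho(1-2\gamma)$. If $\gamma\le1/2$, all orbits that start sufficiently near $f^*$ satisfy $\|f^{(t)}-f^*\|=O(\theta_1^t)$ for some $\theta_1<\theta\le1$.*

**Proof.** Write a complex eigenvector as $(f_j^*h_j)_j$, with $h\ne0$ and $\langle h\rangle=0$. By equation 3.5, the derivative of $P_f$ in this direction is

$$\dot P(i,j)=\gamma P(i,j)\big(h_j-(Ph)_i\big).$$

Differentiating $\pi=\alpha\mu+(1-\alpha)\pi P_f$ gives

$$\dot\pi\big(I-(1-\alpha)P\big)=(1-\alpha)f^*\dot P,\qquad\dot\pi_j=\lambda f_j^*h_j.$$

Apply both sides to the complex conjugate $\bar h$. We obtain $\lambda z=\gamma v$, where

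$$z=\langle|h|^2\rangle-(1-\alpha)\langle h\,P\bar h\rangle,\qquad v=(1-\alpha)\big\langle P|h|^2-|Ph|^2\big\rangle\ge0.$$

Equation 4.1, applied to $|h|^2$, yields

$$2\operatorname{Re}z-v=(1-\alpha)\langle|h-Ph|^2\rangle+\alpha\langle|h|^2\rangle+\alpha\,\mu|h|^2.$$

The right side is positive. For $\alpha=0$, this is because $h$ is not constant. In particular, $z\ne0$. If $v=0$, then $\lambda=0$. Otherwise,

$$|v-z|^2=|z|^2-v(2\operatorname{Re}z-v)<|z|^2,$$

and so $|\lambda-\gamma|=\gamma|v-z|/|z|<\gamma$.

In both cases $|\lambda|<2\gamma$, and hence $|1-\rho+\rho\lambda|<\theta$. By (S1), in a suitable norm $F$ has a Lipschitz constant $\theta_1<\theta$ on a small ball around $f^*$. □

### 4.3 Unbounded or Geometric Path Length

Theorems 1 and 2 rule out any loss of uniqueness or stability between exponents $0$ and $1/2$. We can therefore follow the equilibrium as the exponent grows, by the usual argument for slowly varying systems (cf. Desoer, 1970). A *warm-up of length $\tau$* means that round $t$ uses the exponent $\gamma_t=\gamma\min\{1,t/\tau\}$.

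**Theorem 3.** *Fix $W$, $\alpha$, $0<\gamma\le1/2$, $0<\rho\le1$, and $f^{(0)}\in\Delta$. There is $\tau_0$ such that, with any warm-up of length $\tau\ge\tau_0$, both $f^{(t)}$ and $\pi(f^{(t)})$ converge to $f^*$ at the rate given in theorem 2.*

**Proof.** For $a\in[0,\gamma]$, let $F_a$ and $f_a^*$ be the update map and the equilibrium with exponent $a$. Uniqueness and the compactness in lemma 1 show that $a\mapsto f_a^*$ is continuous.

The derivatives of $F_a$ at $f_a^*$ thus form a compact set. Each has spectral radius less than one, by theorem 2 when $a>0$ and because the derivative is $(1-\rho)I$ when $a=0$. By (S2), there is $k$ such that all their $k$th powers have norm at most $1/8$. Since $F_a(f)$ is smooth in $(a,f)$, there is $\delta>0$ such that

$$\|F_a^k(f)-f_a^*\|\le\tfrac14\|f-f_a^*\|\quad\text{whenever }a\in[0,\gamma],\ \|f-f_a^*\|\le\delta.\tag{4.3}$$

We take $\delta$ small enough that all these balls lie in a compact subset of $\Delta$.

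During $k$ rounds, the exponent changes by at most $k/\tau$. By uniform continuity, for large $\tau$ and every $t$, the composition $F_{\gamma_{t+k-1}}\circ\dots\circ F_{\gamma_t}$ is within $\delta/4$ of $F_{\gamma_t}^k$ on the ball around $f_{\gamma_t}^*$. Likewise, $\|f_{\gamma_{t+k}}^*-f_{\gamma_t}^*\|\le\delta/4$. Therefore

$$\|f^{(t)}-f_{\gamma_t}^*\|\le\delta\ \Longrightarrow\ \|f^{(t+k)}-f_{\gamma_{t+k}}^*\|\le\delta.\tag{4.4}$$

To start the induction, note that $F_0(f)=(1-\rho)f+\rho f_0^*$. Choose $t_0$ with $\|F_0^{t_0}(f^{(0)})-f_0^*\|\le\delta/2$. As $\tau\to\infty$, we have $f^{(t_0)}\to F_0^{t_0}(f^{(0)})$ and $f_{\gamma_{t_0}}^*\to f_0^*$. So the hypothesis of equation 4.4 holds at $t_0$ for large $\tau$, and then at $t_0+k,t_0+2k,\dots$.

Once $t\ge\tau$, the exponent is constant, and equation 4.3 gives $f^{(t)}\to f^*$. Theorem 2 and the smoothness of $\pi$ give the rates. □

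Call $W$ *reversible* if $w_{ij}=b_is_{ij}c_j$ with $s_{ij}=s_{ji}\ge0$ and $b_i,c_j>0$. Examples are gaussian kernel weights and the weights $w_j$ of MTB, restricted to any undirected neighborhood graph. For this class, a standard comparison argument from nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012) makes the bound explicit.

**Theorem 4.** *Let $W$ be irreducible and reversible, $\alpha=0$, and $0<\gamma<1/2$. Without warm-up, recursion 3.3 satisfies*

$$\|f^{(t)}-f^*\|_1\le2\theta^t\log\max_j\frac{f_j^*}{f_j^{(0)}}.$$

*For uniform initial pheromone, the right side is at most $2\theta^t\log N$.*

**Proof.** The chain $P$ is reversible, with conductances $s_{ij}^{1-\gamma}y_iy_j$, where $y_j=c_j^{1-\gamma}(f_j^*)^\gamma$. Put $r=f/f^*$ and $x=r^\gamma$. By equation 3.5, $P_f$ has the symmetric conductances $f_i^*P(i,j)x_ix_j$, so

$$\frac{\pi(f)_j}{f_j^*}=\frac{x_j(Px)_j}{\langle xPx\rangle}.$$

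The Cauchy–Schwarz and Jensen inequalities give $\langle xPx\rangle\le\langle x^2\rangle=\langle r^{2\gamma}\rangle\le1$. Thus $m_t=\min_jf_j^{(t)}/f_j^*\le1$ satisfies

$$m_{t+1}\ge(1-\rho)m_t+\rho m_t^{2\gamma}\ge m_t^\theta.$$

It remains to note that $\|f^{(t)}-f^*\|_1\le2(1-m_t)\le2\log(1/m_t)$. □

### 4.4 Unbounded Number of Ants, Fixed Path Length

We now consider

$$f^{(t+1)}=(1-\rho)f^{(t)}+\rho\,\Phi_n(f^{(t)}).\tag{4.5}$$

Here the limit is generally not stationary for the walk. Even in the surrogate of MTB, a limit satisfies $(n+1)f=\mu+n\pi(f)$, so $f=\pi(f)$ forces $f=\mu$ and equal weights. Their theorem 7(b) therefore needs a correction of order $1/n$, which comes from the visit to the starting point.

**Theorem 5.** *(a) Let $W$ be arbitrary, $0<\gamma<1$, $n\ge1$, and $L=\log(N(n+1))$. Suppose that*

$$\kappa=n\gamma\min\{1,\gamma(1+L/2)\}<1.$$

*Then $\Phi_n$ has a unique fixed point $f^{[n]}$. From uniform initial pheromone, recursion 4.5 satisfies*

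$$\mathrm{KL}(f^{[n]}\|f^{(t)})\le\big(1-\rho(1-\kappa)\big)^t\log N.$$

*(b) Let $W$ be irreducible and aperiodic, and $0<\gamma\le1/2$. Fix an initial state, and possibly a warm-up, for which recursion 3.3 with $\alpha=0$ converges to $f^*$, as in theorem 3 or 4. For all sufficiently large $n$, recursion 4.5 with the same choices converges geometrically to a limit within $O(1/n)$ of $f^*$.*

**Proof.** (a) The image of $\Phi_n$ lies in $\mathcal K=\{f\in\Delta:f_j\ge e^{-L}\text{ for all }j\}$, so Brouwer's theorem gives a fixed point $f^{[n]}$. In this part, let $P=P_{f^{[n]}}$, $r=f/f^{[n]}$, $x=r^\gamma$, and $\psi(u)=u-1-\log u\ge0$. Let $(X_p)$ be the chain with initial law $\mu$ and transition matrix $P$.

For $1\le q\le n$, compare the laws of the first $q$ steps under $P$ and $P_f$. Equation 3.5 and the bound $\log u\le u-1$ give

$$\mathrm{KL}(\mu P^q\|\mu P_f^q)\le\sum_{p=1}^q\mathbb E\log\frac{(Px)(X_{p-1})}{x(X_p)}\le\sum_{p=1}^q\mathbb E\,\psi(x(X_p))\le(n+1)\sum_jf_j^{[n]}\psi(x_j).$$

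The divergence for $q=0$ is zero. By joint convexity,

$$\mathrm{KL}(f^{[n]}\|\Phi_n(f))\le n\sum_jf_j^{[n]}\psi(r_j^\gamma).$$

We have $\sum_jf_j^{[n]}\psi(r_j)=\mathrm{KL}(f^{[n]}\|f)$. Also, $\psi(u^\gamma)\le\gamma\psi(u)$ because $u^\gamma-1\le\gamma(u-1)$. Hence

$$\mathrm{KL}(f^{[n]}\|\Phi_n(f))\le n\gamma\,\mathrm{KL}(f^{[n]}\|f)\qquad(f\in\Delta).\tag{4.6}$$

If $f\in\mathcal K$, then $r\ge e^{-L}$, and a second bound is available. For $s\ge0$, the exponential series gives $\psi(e^{\gamma s})\le\gamma^2\psi(e^s)$. For $0\le s\le L$,

$$\psi(e^{-\gamma s})\le\frac{\gamma^2s^2}2,\qquad\psi(e^{-s})\ge\frac{s^2}{2+s}\ge\frac{s^2}{2+L}.$$

The middle inequality is equivalent to $\tanh(s/2)\le s/2$. Thus equation 4.6 holds on $\mathcal K$ with $\kappa$ in place of $n\gamma$, which proves uniqueness. The orbit of $\mu$ stays in $\mathcal K$, so convexity and $\mathrm{KL}(f^{[n]}\|\mu)\le\log N$ give the stated bound.

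(b) The matrix $R_f=P_f-\mathbf 1\pi(f)$ has spectral radius less than one, and

$$\Phi_n(f)-\pi(f)=\frac1{n+1}(\mu-\pi(f))\sum_{q=0}^nR_f^q.$$

By (S2) and the product rule, $R_f^q$ and its first derivatives are summable in $q$, uniformly on compact sets of exponents and pheromone vectors. The two update maps therefore differ by $O(1/n)$ in $C^1$ on such sets.

Take a closed ball around $f^*$ on which $F$ is a strict contraction, as in theorem 2. For large $n$, the new map sends this ball into itself and is a contraction, with a constant bounded away from one. Its fixed point is thus within $O(1/n)$ of $f^*$. The orbit of recursion 3.3 is in the interior of the ball at some fixed time after the warm-up. For large $n$, so is the orbit of recursion 4.5. □

### 4.5 Finitely Many Ants, Bounded Path Length

A finite colony adds fresh sampling noise in each round, so we let the evaporation rate decrease. Lemma 2 also suggests launching the ants from the pheromone itself. The resulting variant needs neither a warm-up nor any tuning to the graph.

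**Theorem 6.** *Let $M\ge1$ and $f^{(0)}\in\Delta$, and use $\rho_t=1/(t+2)$ in equation 3.2.*

*(a) Let $0<\gamma\le1/2$. Suppose each ant starts at a point drawn from $f^{(t)}$ and takes one step according to $Q_{f^{(t)}}$. Then $f^{(t)}\to f^*$ and $\pi(f^{(t)})\to f^*$ almost surely.*

*(b) Let $0<n\gamma<1$. Suppose each ant starts uniformly and takes $n$ steps according to $P_{f^{(t)}}$. Then $f^{(t)}\to f^{[n]}$ almost surely.*

**Proof.** We first show that $\inf_{t,j}f_j^{(t)}>0$ almost surely. The vector $Z^{(t)}=(t+1)f^{(t)}$ satisfies $Z^{(t+1)}=Z^{(t)}+d^{(t)}$. In case (b), the claim follows from the strong law of large numbers for the starting points.

In case (a), fix $\delta>0$ and an edge $(i,j)$. Condition on a history up to time $T$ with $Z_i^{(T)}\ge\delta T$. Call a round $t\in[T,2T)$ a success if the first ant goes from $i$ to $j$. Each success adds at least $1/(2M)$ to $Z_j$. After $k-1$ successes, we thus have $Z_j\ge k\min\{f_j^{(0)},1/(2M)\}$. By equation 3.4, the next round is a success with conditional probability at least $b(k/T)^\gamma$, where $b\in(0,1]$ can be chosen independently of $k$, $T$, and the edge.

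Let $m=\lceil\eta T\rceil$ with $0<\eta<1$. The probability of fewer than $m$ successes is at most $\mathbb P(S>T)$, where $S$ is a sum of independent geometric variables with parameters $b(k/T)^\gamma$, $1\le k\le m$. For a sufficiently small fixed $\eta$ and all large $T$,

$$\mathbb ES\le\frac{T^\gamma m^{1-\gamma}}{b(1-\gamma)}\le\frac T2,\qquad\operatorname{Var}S\le\frac{T^\gamma}b\,\mathbb ES.$$

Chebyshev's inequality gives $\mathbb P(S>T)\le2T^{\gamma-1}/b$, which is summable over powers of two.

Put $\delta'=\min\{\delta/2,\eta/(4M)\}$. By the Borel–Cantelli lemma, almost surely the following holds for all large powers of two $T$: if $Z_i^{(T)}\ge\delta T$, then $Z_j^{(2T)}\ge2\delta'T$ for $j=i$ and for every edge $(i,j)$. Some coordinate of $Z^{(T)}$ is always at least $T/N$. Applying the implication $N$ times, starting from $\delta=1/N$, bounds every coordinate of $Z^{(2^NT)}$ below by a fixed positive multiple of $T$. Since $Z$ is nondecreasing, the claim follows.

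We finish with a supermartingale argument in the manner of Robbins and Siegmund (1971). In case (a), set $U=1-V$ and $H=(1-\gamma)G/2$. In case (b), set $U=\mathrm{KL}(f^{[n]}\|\cdot)$ and $H=(1-n\gamma)U$. In each case, $U$ and $H$ are smooth and nonnegative on $\Delta$, and they vanish only at the asserted limit.

The mean deposit $\bar d(f)$ is $(f+fQ_f)/2$ in case (a) and $\Phi_n(f)$ in case (b). It satisfies

$$\nabla U(f)\cdot(\bar d(f)-f)\le-H(f).$$

This is an identity in case (a), and it follows from convexity and equation 4.6 in case (b).

Let $\sigma$ be the first time a coordinate of $f^{(t)}$ is below $\epsilon$. For $t<\sigma$, the segment from $f^{(t)}$ to $f^{(t+1)}$ has all coordinates at least $\epsilon/2$. By Taylor's formula, for a suitable constant $C_\epsilon$, the process

$$U(f^{(t\wedge\sigma)})+\sum_{s<t\wedge\sigma}\rho_sH(f^{(s)})+C_\epsilon\sum_{s\ge t\wedge\sigma}\rho_s^2$$

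is a nonnegative supermartingale, so it converges almost surely.

On $\{\sigma=\infty\}$, it follows that $U(f^{(t)})$ converges and $\sum_t\rho_tH(f^{(t)})<\infty$. The orbit stays in a compact set and $\sum_t\rho_t=\infty$, so a subsequence tends to the asserted limit. Hence $U(f^{(t)})\to0$, and the whole sequence converges. By the first part, the events $\{\sigma=\infty\}$ exhaust a set of probability one as $\epsilon\downarrow0$. □

## 5 Examples

Throughout this section $\alpha=0$, and we specify weights through $a_{ij}=w_{ij}^{1-\gamma}$.

### 5.1 Sharpness of the Threshold and the Rate

The usual two-state example of symmetry breaking suffices. Take $a_{11}=a_{22}=1$ and $a_{12}=a_{21}=\eta\in(0,1)$. In the coordinate $y=\log(f_1/f_2)$, the map $\pi$ is the odd function

$$\phi(y)=\gamma y+\log\frac{e^{\gamma y}+\eta}{\eta e^{\gamma y}+1},\qquad\phi'(0)=\frac{2\gamma}{1+\eta}.$$

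At the uniform equilibrium, the derivative of $F$ is $1-\rho+2\rho\gamma/(1+\eta)$. This tends to $\theta$ as $\eta\to0$, so the factor $\theta$ cannot be lowered.

If $1/2<\gamma<1$ and $\eta<2\gamma-1$, then $\phi'(0)>1$, whereas $\phi(y)\le\gamma y+\log(1/\eta)$. There are then at least three equilibria. Thus theorem 1 fails for every $\gamma\in(1/2,1)$.

### 5.2 A Rotating Pheromone Wave

A unique, locally stable equilibrium need not attract every orbit. We construct a ring on which the ants turn back where the pheromone has evaporated. They advance by one block of points per round. When they have gone around the ring, their old trail has faded enough to turn them back again.

**Theorem 7.** *For every $\gamma\in(0,1)$ and $\rho\in(0,1)$, there is an irreducible $W$ for which no coordinate of recursion 3.3, started from uniform pheromone, converges.*

**Proof.** *The graph.* Put

$$g_l=(1+\gamma/2)^{-l},\qquad c_l=g_{l-1}-g_l=\gamma g_l/2,$$

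so that $c_1+\dots+c_l=1-g_l$. Fix $K$ with $g_K<c_1$, and fix $b$ with $1<b<1-g_K+c_1$. Let $\xi=1-\rho$ and $\zeta=\xi^b<\xi$. Choose $i_0\ge3$ with $K\sum_{i>i_0}\zeta^{i-3}\le1/4$, and set $\nu=1/(4Ki_0)$.

Let $B$ be a large integer and $\varepsilon=\xi^B$. Asymptotic notation refers to $B\to\infty$, with constants depending only on the parameters already fixed. The symbol $\asymp$ means equality up to such constants.

The points are $(k,l)$, with block index $k\in\mathbb Z/B\mathbb Z$ and $1\le l\le K$. Write $z_k=(k,K)$, and let $(k,0)$ denote $z_{k-1}$. For $1\le l\le K$, the point $(k,l-1)$ has two outgoing edges:

- a forward edge to $(k,l)$, with $a=1$;
- a backward edge to $z_{k-3}$, with $a=\varepsilon^{\gamma-c_l}$.

The probability $p_{k,l}$ of the forward edge satisfies

$$\frac{1-p_{k,l}}{p_{k,l}}=\varepsilon^{\gamma-c_l}\Big(\frac{f(z_{k-3})}{f(k,l)}\Big)^\gamma.\tag{5.1}$$

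*The moving region.* Let $\mathcal S_0$ consist of the vectors $u\in\Delta$ such that, for every $l$,

$$B^{-1}\le\frac{u(0,l)}{\varepsilon^{1-g_l}}\le B,\qquad u(k,l)\le\zeta^{B-3-k}\ \ (1\le k\le B-1),\qquad u(-1,l)\ge\nu.\tag{5.2}$$

For large $B$, this set has nonempty interior in $\Delta$. To see this, put $\varepsilon^{1-g_l}$ on $(0,l)$ and $\zeta^B$ on each point of blocks $1,\dots,B-2$, and spread the remaining mass evenly over block $-1$. All inequalities are then strict.

Let $\mathcal S_t$ be $\mathcal S_0$ rotated forward by $t$ blocks, and define

$$\mathcal H_t=\Big\{\sum_{s\ge1}\rho\,\xi^{s-1}u_s:\ u_s\in\mathcal S_{t-s}\Big\}.$$

We will prove that, for large $B$,

$$f\in\mathcal H_0\ \Longrightarrow\ \pi(f)\in\mathcal S_0.\tag{5.3}$$

By rotational symmetry, this implies $F(\mathcal H_t)\subset\mathcal H_{t+1}$ for all $t$.

*The pheromone profile.* Let $f\in\mathcal H_0$, and consider block $-i$ with $2\le i\le B$. The terms with $s<i$ contribute at most $\sum_{s<i}\xi^{s-1}\zeta^{i-s-3}=O(\xi^i)$ to each point. The terms with $s\ge i$ have total weight $\xi^{i-1}$. The term $s=i-1$ contributes at least $\rho\nu\xi^{i-2}$. For block $-1$, the same upper estimate with $i=B+1$ shows that the terms with $s\ge2$ contribute $O(\varepsilon)$. Hence

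$$f(-i,l)\asymp\xi^i\ \ (2\le i\le B),\qquad\frac\rho B\le\frac{f(-1,l)}{\varepsilon^{1-g_l}}\le2B.\tag{5.4}$$

*The transition probabilities.* For $k=0,1$, we have $f(k,l)\asymp\varepsilon$ and $f(z_{k-3})\asymp1$. Equation 5.1 gives $p_{k,l}\asymp\varepsilon^{c_l}$. For the other blocks, the right side of equation 5.1 is

$$O\big(B\varepsilon^{\gamma(1-g_K)-c_l}\big)\ \ (k=2),\qquad O\big(\varepsilon^{\gamma-c_l}\big)\ \ (3\le k\le B-2),\qquad O\big(B\varepsilon^{\gamma g_l-c_l}\big)\ \ (k=-1).$$

Since $1-g_K>1-c_1=g_1\ge g_l$, all three exponents are at least $c_l\ge c_K$.

Let $s_k=p_{k,1}\cdots p_{k,K}$ be the probability of crossing block $k$. We have shown that

$$s_0,s_1\asymp\varepsilon^{1-g_K},\qquad\omega:=\max_{k\ne0,1}(1-s_k)\to0.$$

The choice of $b$ also gives

$$s_0s_1\le s_0p_{1,1}=O(\varepsilon^{1-g_K+c_1})=o(\varepsilon^b)=o(\zeta^B).\tag{5.5}$$

*Upper bounds on $\pi=\pi(f)$.* Put $y_k=\pi(z_k)$. The balance equations are

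$$\pi(k,l)=y_{k-1}p_{k,1}\cdots p_{k,l}\ \ (l<K),\qquad y_k=y_{k-1}s_k+y_{k+2}(1-s_{k+3}).\tag{5.6}$$

Thus $y$ is invariant for an irreducible chain on $\mathbb Z/B\mathbb Z$ with steps $+1$ and $-2$. Set $v_0=2s_0$, and $v_k=\min\{1,\zeta^{B-3-k}\}$ for $1\le k\le B-1$. For large $B$ and $k\in J=\{0,\dots,B-4\}$, we claim that

$$v_k\ge v_{k-1}s_k+v_{k+2}(1-s_{k+3}).$$

There are three cases:

- For $k=0$, the right side is at most $s_0+v_2$, and $v_2=O(\varepsilon^b)=o(s_0)$.
- For $k=1$, it is at most $2s_0s_1+\omega\zeta^{-2}v_1$, which is $o(v_1)$ by equation 5.5.
- For $2\le k\le B-4$, it is at most $(\zeta+\omega\zeta^{-2})v_k\le v_k$.

Outside $J$ we have $y\le1=v$. Hence $(y-v)_J\le(y-v)_JR$, where $R$ is the transition matrix of this chain restricted to $J$. Irreducibility gives $R^m\to0$, so iteration shows that $y\le v$.

Equation 5.6 now gives $\pi(0,l)=O(\varepsilon^{1-g_l})$. For $l<K$, it gives $\pi(1,l)\le2s_0p_{1,1}\le\zeta^{B-4}$, and $y_1\le v_1$ covers $l=K$. For $2\le k\le B-1$, it gives $\pi(k,l)\le\max\{y_{k-1},y_k\}\le\zeta^{B-3-k}$. For large $B$, these are all the upper bounds in equation 5.2.

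*Lower bounds on $\pi$.* By the upper bounds and the choice of $i_0$, blocks $-i_0,\dots,-1$ carry mass at least $1/2$. One of their points therefore has mass at least $2\nu$. From that point, go forward to $z_{-1}$, jump back to $z_{-3}$, and go forward through blocks $-2$ and $-1$. This path has bounded length, and each step has probability $1-o(1)$.

Since $\pi_j\ge\pi_iP_f(i,j)$, every point of block $-1$ has mass at least $\nu$ for large $B$. It follows that

$$\pi(0,l)\ge\nu\,p_{0,1}\cdots p_{0,l}\ge B^{-1}\varepsilon^{1-g_l}.$$

This proves equation 5.3.

*Oscillation.* If $f^{(0)}\in\mathcal H_0$, then $f^{(t)}\in\mathcal H_t$ for all $t$. By equation 5.4, the pheromone at time $t$ is $\asymp1$ on block $t-2$ and $O(\varepsilon)$ on block $t$. For a fixed large $B$, every coordinate visits both ranges once in every $B$ rounds, so none converges.

*Uniform initial pheromone.* The set $\mathcal H_0$ has nonempty interior, as we see by varying $u_1$. It therefore contains a vector proportional to positive integers $(m_j)$. Replace each point $j$ by $m_j$ copies, and join each copy of $i$ to each copy of $j$ with weight $w_{ij}/m_j$.

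If every copy of $j$ holds pheromone $f_j/m_j$, then the copies of $j$ together have attraction

$$m_j(w_{ij}/m_j)^{1-\gamma}(f_j/m_j)^\gamma=w_{ij}^{1-\gamma}f_j^\gamma.$$

Each copy thus has stationary mass $\pi(f)_j/m_j$, and the totals over copies follow the original recursion. Uniform pheromone on the enlarged graph gives totals proportional to $(m_j)$, so it produces an oscillating orbit. □

## 6 Conclusion

With its actual transition rule and $\gamma\le1/2$, M3A has a unique and stable pheromone equilibrium on every strongly connected graph, regardless of size or asymmetry. No larger exponent has this property. The equilibrium is reached with a slow warm-up, with reversible weights when $\gamma<1/2$, or with finitely many one-step ants launched from the pheromone under decreasing evaporation. Without any such provision, global convergence of the long-walk recursion can fail for every $\gamma\in(0,1)$.

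Three questions remain open. The warm-up length in theorem 3 depends on the data, and our proof gives no explicit bound for it. Theorem 5 does not cover intermediate fixed path lengths. Finally, the weights in theorem 7 are constructed directly, and we have not shown that they arise from local principal component analysis of a point cloud.
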